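\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\KL}{\mathrm{KL}}

\title{Greedy Threshold Removal for Minimum Description Length Discretization of a Truly Continuous Attribute of a Bayesian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small\noindent
Continuous nodes of Bayesian networks are often discretized with the minimum description length score of Friedman and Goldszmidt. Corcoran, Tran and Levine search for the best score by comparing single threshold removals. They note that this breaks down for truly continuous data, where every estimated probability is $0$ or $1$. We ask whether the search recovers if it is simply repeated, removing the cheapest threshold each time and never putting one back. On perfectly regular data it can miss an obvious threshold. On random data we prove that it succeeds, because chance runs of equal values stop a bin from swallowing too many neighbors. We assume that one node is continuous, the others take finitely many values, the graph is correct, and the probabilities given the continuous node are bounded away from zero. If a correct discretization exists, the search finds the right number of thresholds with probability tending to one, and misplaces each by $O_P(1)$ observations. In general, its squared error at the $m$ sample points is at most a power of $\log m$ times the best sum of approximation error and number of bins.
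\end{abstract}

\section{Introduction}

A Bayesian network describes random variables $X_1,\ldots,X_n$ through a directed acyclic graph (DAG) and a factorization
\begin{equation}\label{factor}
p(x_1,\ldots,x_n)=\prod_{i=1}^n p(x_i\mid \Pi_i),
\end{equation}
where $\Pi_i$ denotes the parents of node $i$. Many methods for these networks need discrete nodes, so a continuous node is commonly cut into bins at thresholds chosen from the data.

For an example, take the network $X_1\to X_2$ with $X_1$ continuous and $X_2$ binary. Sort $m$ observations by $X_1$, list the values of $X_2$, and insert every possible threshold:
$$
0\,|\,1\,|\,1\,|\,0\,|\,1\,|\,0\,|\,0\,|\,0\,|\,1\,|\,0\,|\,0\,|\cdots
$$
Suppose that $P(X_2=1\mid X_1=x)$ drops from $1/2$ to $1/3$ at one point, so that exactly one threshold is correct. With probability $1/2$ the two values beside it agree, and removing it loses no estimated information at all.

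Friedman and Goldszmidt \cite{fg} score the $2^{m-1}$ discretizations by description length. Corcoran, Tran and Levine \cite{ctl} proposed a top-down search, which starts with all thresholds and tests the removal of each one separately. They justify it for idealized discrete data. They leave truly continuous data open, and suggest that adding thresholds might work better there than removing them.

In this paper we ask whether a top-down search can recover from its uninformed start. The search we study removes the best single threshold, recomputes the scores, and repeats. For one continuous node in an otherwise discrete network, with the correct DAG and probabilities bounded away from zero, the answer is yes. When a correct discretization exists, the search finds it up to $O_P(1)$ observations (Theorem \ref{exact}). In general it is accurate to within logarithmic factors of the best choice of bins (Theorem \ref{oracle}). The randomness of the sample is essential. If the frequencies $1/2$ and $1/3$ above are realized periodically, the search reports no threshold (Proposition \ref{periodic}).

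The procedure itself is old. Greedy merging of adjacent intervals is used with other scores by Kerber \cite{kerber} and Boull\'e \cite{boulle}, and in time series it is called bottom-up segmentation \cite{keogh}. The review \cite{truong} records the lack of a convergence theory for it, and we know of no later proof. Guarantees are known for exact least squares fits \cite{yaoau,boysen}, but exact optimization by the usual dynamic program takes quadratic time (see \cite{chen} for networks). Guarantees are also known for modified merging procedures. Acharya et al.\ \cite{acharya} and Fryzlewicz \cite{fryz} force a fixed fraction of the intervals to merge in every round. Each observation then takes part in $O(\log m)$ merges, and the error is controlled by the merges that cross a true threshold. We borrow that way of accounting for the error. Our main step is to show that, on random data, the unmodified search makes few such merges without being forced to.

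\section{Likelihood for a Network with One Continuous Node}

Throughout, the distribution factors as in (\ref{factor}) for a given DAG. The variable $X_1$ is real valued, has no atoms, and has at least one neighbor in the DAG. Every other node takes finitely many values, and at least two. We call $Y=(X_2,\ldots,X_n)$ the \emph{label}, write $\Y$ for the set of all configurations of $Y$, and assume that
\begin{equation}\label{pos}
P(Y=y\mid X_1=x)\ge\kappa>0\qquad\mbox{for all $x$ and $y$.}
\end{equation}
Logarithms are natural, and $\|\cdot\|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that depend only on the DAG, the numbers of values, and $\kappa$. They may change from line to line unless they carry a subscript. Sample sizes are assumed large in terms of these constants.

The label depends on $X_1=x$ through a collection $\theta(x)$ of tables. One table has a single row, the distribution of $\Pi_1$ given $X_1=x$. Each child $X_j$ of node 1 has a table with one row for each configuration of its other parents, giving the distribution of $X_j$. For any collection $\theta$ of tables of this shape, a label $y$ selects one entry from each table. Let $f_\theta(y)$ be the product of these entries, and put
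$$
P_\theta(y)=f_\theta(y)g(y),\qquad g(y)=\frac{1}{p(\Pi_1)}\prod_{u\ne1,\ X_1\notin\Pi_u}p(x_u\mid\Pi_u).
$$
By Bayes' rule, $P_{\theta(x)}$ is the law of $Y$ given $X_1=x$. Moreover, $P_\theta$ is a probability distribution for \emph{every} $\theta$. To see this, sum out the descendants of node 1 in reverse topological order, and then sum over the remaining nodes.

Sort the sample so that $x_1<\cdots<x_m$ are the observed values of $X_1$, and condition on these values. The labels form a word $Y_1\cdots Y_m$ with independent letters. For an interval $I$ of positions, let $q_I$ be the empirical distribution of its labels, and define
$$
\ell_\theta(I)=-\sum_{i\in I}\log f_\theta(Y_i),\qquad L(I)=\min_\theta\ell_\theta(I).
$$
The minimum is attained at the empirical tables $\hth_I$, with unobserved rows filled in arbitrarily. We call $I$ \emph{full} if $q_I(y)\ge\kappa/2$ for every $y$. We will use three standard facts.

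\begin{enumerate}
\item[(F1)] The difference $\ell_\theta(I)-L(I)$ is the sum, over rows, of the row count times the relative entropy $\KL$ between the rows of $\hth_I$ and $\theta$. If $I$ is full, it is at least $c|I|\,\|\hth_I-\theta\|^2$, by Pinsker's inequality. If all entries of $\theta$ are at least $\kappa/2$, it is at most $C|I|\,\|\hth_I-\theta\|^2$.

\item[(F2)] For distributions on $\Y$ with all probabilities at least $\kappa/2$, the tables are $C$-Lipschitz functions of the distribution and have entries at least $\kappa/2$. For tables with such entries, $\ell_\theta(I)$ is $C|I|$-Lipschitz in $\theta$.

\item[(F3)] Put $\Gamma(I)=|I|\,\KL(q_I\|P_\theta)$. This is the largest log-likelihood ratio of any distribution against $P_\theta$ on $I$, so $\ell_\theta(I)-L(I)\le\Gamma(I)$. For independent labels with law $P_\theta$, the method of types \cite[Theorem 11.2.1]{ct} gives
$$
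P(\Gamma(I)>u)\le(|I|+1)^{|\Y|}e^{-u}.
$$
\end{enumerate}

\section{Description Length and the Cost of a Removal}\label{s:mdl}

A discretization divides the positions into intervals, which we call \emph{blocks}. Threshold $w$ lies between positions $w$ and $w+1$. Write the mutual information terms in the local score of \cite{fg,ctl} as differences of entropies. Up to an additive constant, a discretization with $k$ blocks then has score
$$
DL_{local}=D(k)+\sum_{B}L(B),\qquad
D(k)=(m-1)H\Big(\frac{k-1}{m-1}\Big)+\log k+\frac{\nu k}{2}\log m .
$$
Here $H$ is the binary entropy, and the integer $\nu\ge1$ is the number of network parameters added by one more value of $X_1$.

\subsection*{The Information Lost}

Removing a threshold merges adjacent blocks $A$ and $B$ into $U=A\cup B$. Its \emph{cost} is
\begin{equation}\label{cost}
\delta(A,B)=L(U)-L(A)-L(B)=\big[\ell_{\hth_U}(A)-L(A)\big]+\big[\ell_{\hth_U}(B)-L(B)\big].
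\end{equation}
Both brackets are nonnegative, and replacing $\hth_U$ by any other $\theta$ gives an upper bound on their sum. We also have
\begin{align}
\delta(A,B)&\ge c\min(|A|,|B|)\,\|\hth_A-\hth_B\|^2 &&\mbox{if $A$ and $B$ are full,}\label{low}\\
\delta(A,B)&\le C|A|\,\|q_A-q_U\| &&\mbox{if $U$ is full.}\label{up}
\end{align}
The first bound follows from (F1). For the second, each table contributes at most $|I|\,\KL(q_I\|q_U)\le C|I|\,\|q_I-q_U\|$ to the bracket for $I$, and $|B|\,\|q_B-q_U\|=|A|\,\|q_A-q_U\|$.

\subsection*{The Penalty Saved}

Going from $k$ blocks to $k-1$ changes the score by $\delta-\lambda_k$, where $\lambda_k=D(k)-D(k-1)$. By concavity of $H$,
\begin{equation}\label{pen}
\lambda_k\le C\log m\quad(2\le k\le m),\qquad
\lambda_k\ge\log\frac{m}{2k}+\frac12\log m\quad(2\le k\le m/2).
\end{equation}
Also, any discretization with more than $m/2$ blocks scores worse than a single block. Its extra penalty is at least $cm\log m$, while the whole word has $L\le Cm$.

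The search of \cite{ctl} removes every threshold whose cost in the finest discretization is at most $\lambda_m$. These costs lie between $0$ and $n\log4$, and $\lambda_m=(\nu/2-1)\log m-1+o(1)$. For large $m$ it therefore removes no thresholds if $\nu\le2$ and all of them if $\nu\ge3$, whatever the data are.

\section{Minimizing the Score by Repeated Removal}

\subsection*{Repeated Top-Down Search Strategy}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Start with all $m-1$ thresholds. Remove a threshold whose removal gives the smallest $DL_{local}$, that is, one of least cost. Repeat until no thresholds remain. Report the best of the $m$ discretizations visited.
\end{minipage}}
\end{center}

A removal changes at most two other costs, so for a fixed network the search takes $O(m\log m)$ operations with a heap. Our results hold for every way of breaking ties.

\begin{theorem}\label{exact}
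In the setting of Section 2, suppose that $\theta(x)$ is constant on each of $J+1$ intervals that partition the line. Suppose that each interval has positive probability and that $\theta(x)$ differs between adjacent intervals. Let $\tau_j$ be the number of observations in the first $j$ intervals. With probability tending to one, the search reports exactly $J$ thresholds $\widehat\tau_1<\cdots<\widehat\tau_J$. Moreover, $\widehat\tau_j-\tau_j=O_P(1)$ for each $j$.
\end{theorem}

For general $\theta(x)$, let $\mathcal E_k$ be the least value of $\sum_i\|\theta(x_i)-\vartheta_i\|^2$ over sequences $\vartheta$ with at most $k$ constant pieces. Let $B(i)$ be the reported block containing position $i$.

\begin{theorem}\label{oracle}
In the setting of Section 2, there is a constant $b$, depending only on the DAG, the numbers of values and $\kappa$, such that the following holds for large $m$. Given $x_1,\ldots,x_m$, with probability at least $1-m^{-2}$,
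$$
\sum_{i=1}^m\|\hth_{B(i)}-\theta(x_i)\|^2\ \le\ (\log m)^b\,\min_{k\ge1}\,(k+\mathcal E_k).
$$
The number of reported blocks obeys the same bound.
\end{theorem}

For example, suppose that $X_1\in[0,1]$ and that $\theta(x)$ is H\"older continuous with exponent $\alpha\le1$. Then $\mathcal E_k=O(mk^{-2\alpha})$, and the mean squared error is $O(m^{-2\alpha/(2\alpha+1)}\log^bm)$. Apart from the logarithm, this is the optimal rate of nonparametric regression \cite{stone}, reached without knowing $\alpha$. Bounded variation gives $O(m^{-2/3}\log^bm)$ in the same way.

We begin with an example of how the search can fail. Section \ref{s:noise} shows that noise rules out this failure, and Section \ref{s:pen} brings in the penalty. Sections \ref{s:exact} and \ref{s:oracle} prove the theorems.

\subsection{A Closer Look at Perfectly Regular Data}

\begin{proposition}\label{periodic}
For the network $X_1\to X_2$ with $X_2$ binary, let the word of labels be $(01)^j(001)^j$. For large $j$ the search reports no thresholds, although keeping only threshold $2j$ gives a score lower by at least $cm$.
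\end{proposition}

\begin{proof}
The first steps cost nothing and form the blocks $00$. Merging $0$ with $1$ costs $\log4$, and merging $00$ with $1$ costs $\log(27/4)$. The next step therefore creates a mixed block $A$ among the first $2j$ positions. We claim that every later step enlarges $A$ and costs less than $\log4$.

By (\ref{cost}), absorbing a constant block $B$ costs strictly less than $\ell_{\hth_A}(B)$. If $A$ contains $u$ ones, then it contains between $\max(1,u-1)$ and $2u+1$ zeros. Each letter thus has frequency at least $1/4$ in $A$, and absorbing a single letter costs less than $\log 4$. If $A$ has a left neighbor, that neighbor is a single letter. If not, at least half of the letters of $A$ are zeros, and absorbing $00$ also costs less than $\log4$. Every merge not involving $A$ costs at least $\log4$, which proves the claim.

By (\ref{pen}) and the remark after it, the single block is reported. The last assertion follows from (\ref{low}) and (\ref{pen}).
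\end{proof}

\subsection{A Closer Look at the Information Terms in Pure Noise}\label{s:noise}

In the example, one block swallowed its neighbors one at a time. We now show that a block entering a stretch of pure noise absorbs few neighbors. Up to logarithmic factors, thresholds that can cost $t$ occur at rate at most $e^{-t}$, while runs that resist merges of cost $t$ occur at rate at least $e^{-t}$. The proof rests on the agreement of these two exponents, which is familiar from the Erd\H{o}s--R\'enyi law \cite{er}.

Fix a value $\theta$ of $\theta(x)$ and a large integer $M$, and put
$$
R=\lceil\log^4M\rceil,\qquad t_M=\lfloor2\log M\rfloor .
$$
Let $S$ be a word of at most $M$ independent labels with law $P_\theta$. In this subsection $t$ is an integer with $0\le t\le t_M$.

Call an interval $I$ \emph{typical} if $|I|\le M$ and $\Gamma(I)\le(2|\Y|+11)\log M$. By (F3), all intervals of $S$ are typical with probability at least $1-M^{-9}$. By Pinsker's inequality and (F2), a typical interval with $|I|\ge R$ is full and satisfies
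\begin{equation}\label{typ}
\|\hth_I-\theta\|\le C\sqrt{(\log M)/|I|}\le C\log^{-3/2}M .
\end{equation}
Call a word \emph{tame} if all of its intervals of length at least $R$ are full.

For a search on any word, let $T_t$ be the first moment at which all remaining thresholds cost at least $t$. Every merge before $T_t$ costs less than $t$. Note also that the merges which form a block, taken in order, are a valid search on that block alone.

\subsubsection*{Expensive Thresholds Are Rare}

A \emph{$t$-pair} consists of two adjacent typical intervals $A$ and $B$ with $\delta(A,B)\ge t$.

\begin{lemma}\label{pairs}
(a) The probability that some $t$-pair in $S$ meets at a given threshold is at most $e^{-t}\log^CM$.

(b) With probability at least $1-M^{-9}$, for all $t$ and $h$, the first $h$ positions of $S$ contain at most $(1+he^{-t})\log^CM$ disjoint $t$-pairs.
\end{lemma}

\begin{proof}
(a) We use a mixture of likelihood ratios, as in \cite{robbins}. There is a nonrandom set $\mathcal N$ of at most $\log^CM$ parameters such that every typical $I$ has $\ell_{\theta'}(I)\le L(I)+1$ for some $\theta'\in\mathcal N$. For $|I|<R$, include the estimates from all of the at most $R^{|\Y|}$ count vectors. For $|I|\ge R$ with $2^j\le|I|<2^{j+1}$, include a net of mesh $c2^{-j/2}$ in the ball of radius $C\sqrt{2^{-j}\log M}$ about $\theta$. This suffices by (\ref{typ}) and (F1), and there are $O(\log M)$ values of $j$.

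Reading to the right of the threshold, the average over $\mathcal N$ of the products $\prod_iP_{\theta'}(Y_i)/P_\theta(Y_i)$ is a nonnegative martingale with mean one. Its maximum $Z_+$ satisfies $P(Z_+\ge e^u)\le e^{-u}$, by Ville's inequality. Reading to the left gives an independent maximum $Z_-$ with the same bound. Hence $P(Z_-Z_+\ge e^u)\le(1+u)e^{-u}$ for $u\ge0$. Using $\theta$ in (\ref{cost}), a $t$-pair at this threshold forces $e^2|\mathcal N|^2Z_-Z_+\ge e^t$. This has probability at most $(1+t)e^2|\mathcal N|^2e^{-t}$.

(b) Let $\pi$ be the bound in (a), and extend $S$ to an infinite independent sequence. Scan from the left until a $t$-pair has been completed, then start afresh. The number of scans finished by position $h$ is the largest number of disjoint $t$-pairs there. Each scan, independently, has length more than $1/(2\pi)$ with probability at least $1/2$. At most $2\pi h$ such long scans can finish by position $h$. By Hoeffding's inequality, the probability that $j=\lceil8\pi h+100\log M\rceil$ scans finish is at most $e^{-j/8}\le M^{-12}$. Now sum over $t$ and $h\le M$.
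\end{proof}

\subsubsection*{Resistant Runs Are Common}

Call a label \emph{plain} if all parents and children of node 1 take their first value. A word of plain labels has $L=0$. Fix a plain label $y$, and obtain $z$ from it by changing the value of one parent or child of node 1. Then $y$ and $z$ select different entries in one common row of some table.

\begin{lemma}\label{run}
Suppose that a word contains $z^uVz^u$, where $u\ge1$ and $V$ is a plain word that begins and ends with $y$ and contains at least $v$ copies of $y$. Suppose that $z$ has frequency at least $\rho$ in every interval adjacent to $V$. Then the search forms the block $V$ before its first step of positive cost, and the merge of $V$ with a neighbor costs at least $\rho u\log(1+v/u)$.
\end{lemma}

\begin{proof}
Until the first step of positive cost, all blocks have $L=0$, so none contains both $y$ and $z$. Just before that step all costs are positive, so $V$ is a single block. Each neighbor of $V$ then contains the whole adjacent run $z^u$. Otherwise it would consist of copies of $z$, and it could merge at no cost with the next block, which contains $z$ and has $L=0$.

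Now let $B$ be any later neighbor of $V$, and consider the row shared by $y$ and $z$. In this row $V$ has $a\ge v$ observations, all selecting the entry of $y$. The block $B$ has $d\le|B|$ observations, of which $j\ge\rho|B|$ select other entries. The row contributes
$$
\int_0^a\log\frac{d+\xi}{d-j+\xi}\,d\xi\ \ge\ j\log\Big(1+\frac ad\Big)\ \ge\ \rho|B|\log\Big(1+\frac{v}{|B|}\Big)
$$
to the cost. The last expression increases with $|B|\ge u$, and no row contributes a negative amount.
\end{proof}

Lemma \ref{run} does not give the exponent that we need. We use it to protect a run until its neighbors have become long, after which the cost of the run can be computed accurately.

Put $s=\lceil\log\log M\rceil$. A \emph{flank} is a word of length $R^3$ that begins with $z^s$ and in which every interval has $\Gamma\le C_1s$. By (F3), we can fix an integer $C_1$ so large that a random word of this length is a flank with probability at least
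$$
\kappa^s-R^6(R^3+1)^{|\Y|}e^{-C_1s}\ge\kappa^s/2 .
$$
Set $\rho=\kappa^2/(4C_1)$ and $t_0=(2C_1+2)s$. Fix an integer $C_2$ with $\rho\log(1+C_2)\ge2C_1+2$.

A \emph{$t$-wall} consists of a reversed flank, a \emph{core} $V=y^{C_2s}Wy$, and a flank, in that order. Here $W$ is a plain word with $\ell_\theta(W)\ge t+2$, none of whose proper prefixes has this property. Each letter adds between $c$ and $C$ to $\ell_\theta$. So $\ell_\theta(W)\le t+C$ and $|V|\le C\log M$, and the wall has length at most $3R^3$.

\begin{lemma}\label{walls}
There are integers $h_t\le e^t\log^CM$ such that, with probability at least $1-M^{-9}$, the following holds for every $t$ with $h_t\le|S|$. The first $h_t$ positions of $S$ contain at least $\log^3M$ disjoint $t$-walls.
\end{lemma}

\begin{proof}
Let $\theta^\circ$ put all the mass of each row on its plain entry. For a plain word $W$, we have $P_\theta(W)=e^{-\ell_\theta(W)}P_{\theta^\circ}(W)$. Every infinite plain sequence has exactly one prefix that is an allowed $W$. The allowed words therefore have total probability one under $P_{\theta^\circ}$, and at least $e^{-t-C}$ under $P_\theta$. A $t$-wall thus starts at a given position with probability at least
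$$
(\kappa^s/2)^2\,\kappa^{C_2s+1}e^{-t-C}\ge e^{-t}\log^{-C}M .
$$
Divide $S$ into independent slots of length $3R^3$. Choose $h_t$ so that the expected number of slots in the first $h_t$ positions that start with a wall is at least $2\log^3M$. By Chernoff's bound, the probability of failure is at most $\exp(-\frac14\log^3M)$ for each $t$.
\end{proof}

A block arriving from outside $S$ may be able to break a wall. The next proof shows that it must grow by a definite factor each time it does so.

\begin{lemma}\label{stop}
Suppose that all intervals of $S$ are typical. Let $U$ be a tame word of length at most $M$, consisting of a nonempty word followed by a prefix of $S$. In a search on $U$, let $A$ be the growing block that contains the last position before $S$. Up to time $T_{t+1}$, the block $A$ contains fewer than $\log^3M$ disjoint $t$-walls of $S$.
\end{lemma}

\begin{proof}
Suppose that by then $A$ contains disjoint walls with cores $V_1,\ldots,V_j$, from left to right.

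First we show that each core is a block at time $T_{t_0}$. In any interval adjacent to a core, $z$ has frequency at least $\rho$. For lengths up to $s/\rho$, this is due to the run $z^s$. For lengths between $s/\rho$ and $R$, it follows from $\Gamma\le C_1s$ and Pinsker's inequality. For greater lengths it follows from tameness. By Lemma \ref{run}, each core becomes a block, and merging it costs at least $\rho s\log(1+C_2)\ge t_0$.

Next, fix $i$ with $1<i<j$. We show that both neighbors of $V_i$ are longer than $R$ at time $T_{t_0}$. Let $B$ be one of them, and let $B'$ be the block beyond it. Both lie in $S$, since $V_{i-1}$ and $V_{i+1}$ are blocks. Suppose that $|B|\le R$. If $B\cup B'$ lies in the flank, then (\ref{cost}) and (F3) give $\delta(B,B')\le2C_1s$. If it does not, then $|B'|\ge R^3-R$, and (\ref{cost}), (F2) and (\ref{typ}) give
$$
\delta(B,B')\le\ell_{\hth_{B'}}(B)-L(B)\le\Gamma(B)+CR\sqrt{(\log M)/R^3}\le C_1s+1 .
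$$
In both cases $\delta(B,B')<t_0$, contrary to the definition of $T_{t_0}$.

Now consider the step at which $V_i$ merges with a neighbor $B$, and call the result $A_i'$. This block is full, and the step costs less than $t+1$. By (\ref{cost}) and (F2),
$$
t+1>\ell_{\hth_{A_i'}}(V_i)\ge t+2-C(\log M)\,\|\hth_{A_i'}-\theta\|,
$$
so that
\begin{equation}\label{far}
\|\hth_{A_i'}-\theta\|\ge c/\log M .
\end{equation}
By (\ref{typ}), $A_i'$ cannot lie in $S$. The neighbor $B$ is therefore $A$.

At some earlier step, $A$ became adjacent to $V_i$ by absorbing a block $B''\subseteq S$ longer than $R$. Call the result $A_i$. That step cost less than $t+1\le C\log M$. By (\ref{cost}) and (F1), $\|\hth_{A_i}-\hth_{B''}\|^2\le C(\log M)/R$, and then (\ref{typ}) gives
\begin{equation}\label{near}
\|\hth_{A_i}-\theta\|\le C\log^{-3/2}M .
\end{equation}
Since $A_i\subset A_i'$, we obtain from (\ref{far}), (\ref{near}) and (F2) that
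$$
1-|A_i|/|A_i'|\ \ge\ \|q_{A_i'}-q_{A_i}\|\ \ge\ c/\log M .
$$
The blocks $A_2\subset A_2'\subset A_3\subset A_3'\subset\cdots$ have lengths between $1$ and $M$. Hence $j\le2+C\log^2M<\log^3M$.
\end{proof}

\subsubsection*{Counting the Merges at a Border}

Call $S$ \emph{good} if all of its intervals are typical and the conclusions of Lemmas \ref{pairs}(b) and \ref{walls} hold for $S$ and for its reversal. This has probability at least $1-M^{-8}$. When $S$ is part of a longer word, a \emph{border merge} for $S$ joins a block contained in $S$ to a block not contained in $S$.

\begin{proposition}\label{border}
Let a search be run on any word that contains a good word $S$. Let $U$ be a tame block of length at most $M$ with exactly one end in $S$, formed by merges of cost less than $t_M$. Then at most $\log^CM$ of these merges are border merges for $S$.
\end{proposition}

\begin{proof}
By symmetry, suppose that the right end of $U$ is in $S$, and consider the search on $U$ alone. Fix $t<t_M$, and suppose that $j$ border merges occur between $T_t$ and $T_{t+1}$. By Lemmas \ref{walls} and \ref{stop}, the blocks of $S$ absorbed in these merges lie in its first $\min(h_t,|S|)$ positions. The $j$ thresholds removed were all present at time $T_t$. Between the first and the last of them there were then at least $j-1$ blocks, and these give $\lfloor(j-1)/2\rfloor$ disjoint $t$-pairs. Lemma \ref{pairs}(b) and $h_te^{-t}\le\log^CM$ give $j\le\log^CM$. Summing over $t$ completes the proof.
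\end{proof}

\subsection{A Closer Look at the Penalty Terms}\label{s:pen}

Suppose that the data word is cut into $r$ intervals, which we call \emph{pieces}. A merge is \emph{crossing} if the block it forms is not contained in one piece. Define the \emph{excess} of a block by
$$
E(B)=L(B)-\sum_{\mathrm{pieces}\ S}L(B\cap S).
$$
Merging $A$ and $B$ raises the total excess by $\delta(A,B)-\sum_S\delta(A\cap S,B\cap S)$. This is at most $\delta(A,B)$, and it is zero unless the merge is crossing. Hence
\begin{equation}\label{excess}
E(B)\le\mbox{the total cost of the crossing merges that formed $B$.}
\end{equation}

Proposition \ref{border} will bound the number of crossing merges. The next lemma bounds their cost, and shows that the penalty is large enough to keep the number of reported blocks small.

\begin{lemma}\label{penalty}
Suppose that each piece is good, for its own parameter and with $M=m$. Put $k^*=\lceil r\log^{C_3}m\rceil$ for a large enough constant $C_3$. Then every step that starts with more than $k^*$ blocks costs less than $t_m$, and the search reports at most $k^*$ blocks.
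\end{lemma}

\begin{proof}
Suppose that a step starting with $k$ blocks costs at least $t=\lceil\log(m/k)+\frac14\log m\rceil$. Note that $t\le t_m$. All thresholds then cost at least $t$, and fewer than $r$ blocks fail to lie in a piece. Applying Lemma \ref{pairs}(b) to each piece gives
$$
k\le(r+me^{-t})\log^Cm\le(r+km^{-1/4})\log^Cm,
$$
so $k\le k^*$. Thus every step with $k>k^*$ costs less than this $t$. By (\ref{pen}), such a step strictly lowers the score if $k\le m/2$. We saw in Section \ref{s:mdl} that more than $m/2$ blocks are never reported.
\end{proof}

\subsection{Networks with a Correct Discretization}\label{s:exact}

\begin{proof}[Proof of Theorem \ref{exact}]
In this proof, constants may also depend on the distribution. Put $\tau_0=0$ and $\tau_{J+1}=m$. We may assume that the pieces $(\tau_j,\tau_{j+1}]$ all have length at least $cm$. We fix a small $\varepsilon>0$, then a large even $M$, and let $m\to\infty$. The idea is to apply Section \ref{s:noise} at the fixed scale $M$ around each true threshold.

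\medskip\noindent\emph{Step 1: the early merges.}
Fix $j$ with $1\le j\le J$, and number the positions so that $\tau_j=0$. Put $S_-=(-M/2,0]$, $S_+=(0,M/2]$ and $u=\lfloor\log M/(6\log(1/\kappa))\rfloor$. Consider the following events.
\begin{enumerate}
\item[(i)] The words $S_-$ and $S_+$ are good.
\item[(ii)] Every interval of length at least $C_4\log M$ with an end in $[-M,M]$ is full.
\item[(iii)] The outer halves of $S_-$ and $S_+$ each contain $z^uy^uz^u$.
\end{enumerate}
Under (ii) and (iii), Lemma \ref{run} applies to the two runs $y^u$ with a constant $\rho$. They are therefore blocks at time $T_t$, where $t=\lfloor c_1\log M\rfloor$ for a small constant $c_1\le1$. Put $N=e^{t/2}$, and add two more events.
\begin{enumerate}
\item[(iv)] No $t$-pair in $S_-$ or $S_+$ meets at a threshold in $[-N,N]$.
\item[(v)] For all $h\ge N^{1/2}$, the distributions $q_{(0,h]}$ and $q_{(-h,0]}$ are within $\varepsilon/2$ of their expectations.
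\end{enumerate}
Each event has probability tending to one as $M\to\infty$, uniformly in large $m$. For (ii) with $C_4$ large, and for (v), sum Hoeffding's inequality over the intervals. For (iii), use $\kappa^{3u}\ge M^{-1/2}$. For (iv), use Lemma \ref{pairs}(a). Assume all five events, for every $j$.

At time $T_t$, the two blocks beside any threshold in $[-N,N]$ lie in $S_-\cup S_+$. By (iv), such a threshold is either $0$ or an end of a block $U=(-a,a']$ with $a,a'\ge1$. Suppose that this block exists. It is tame by (ii), and each crossing merge in it is a border merge for $S_-$ or $S_+$. Proposition \ref{border} and (\ref{excess}) give $E(U)\le\log^CM$. If $\min(a,a')\ge R$, then (\ref{low}) and (\ref{typ}) give $E(U)\ge c\min(a,a')$. In any case,
$$
\min(a,a')\le\log^CM\le N^{1/4}.
$$

We now choose a set $Z_j$ of thresholds and a distance $d_j$. If threshold $0$ is present, take $Z_j=\{0\}$ and $d_j=N^{1/4}$. If $U$ exists and $\max(a,a')\ge N^{1/2}$, let $Z_j$ consist of the end of $U$ nearer to $0$, and take $d_j=N^{1/4}$. Otherwise take $Z_j=\{-a,a'\}$ and $d_j=N^{1/2}$. In every case the members of $Z_j$ are within $d_j$ of $\tau_j$, and all other thresholds are at distance at least $N^{1/4}d_j$.

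\medskip\noindent\emph{Step 2: the later merges.}
Return to the original numbering. The \emph{enlarged pieces} are the sets of positions in $(\tau_j-N,\tau_{j+1}+N]$. With probability tending to one as $m\to\infty$, any two adjacent intervals in one enlarged piece have
\begin{equation}\label{spare}
\delta\le\tfrac54\log m .
\end{equation}
For identically distributed labels, this follows from typicality and Lemma \ref{pairs}(a), both at scale $m$. An enlarged piece has at most $2N+2$ labels with a different law, and these multiply the probability of failure by at most the constant $\kappa^{-2N-2}$.

After time $T_t$, call a threshold \emph{essential} if it is the only remaining member of some $Z_j$, and \emph{spare} otherwise. As long as every $Z_j$ has a remaining member, the two blocks beside a spare threshold lie in one enlarged piece. Its cost then satisfies (\ref{spare}).

We claim that no essential threshold is removed while a spare one remains. Consider the first violation. Let $A$ and $B$ be the blocks merged, with $|A|\le|B|$. The removed threshold is within $d_j$ of $\tau_j$, and the far ends of $A$ and $B$ are at least $N^{1/4}d_j$ away. Each block lies in an enlarged piece. By (v), $q_A$ and $q_B$ are within $\varepsilon$ of the true laws on their respective sides of $\tau_j$. So (\ref{low}) gives
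$$
\delta(A,B)\ge c_2|A|,
$$
where $c_2$ does not depend on $\varepsilon$ or $M$.

This removal costs no more than that of a spare threshold, so $|A|\le C\log m$. Hence $A$ has another neighbor $A'$, and $A'\cup A$ lies in the same enlarged piece as $A$. By (v) again, $\|q_A-q_{A'\cup A}\|\le2\varepsilon$. Now (\ref{up}) gives $\delta(A',A)\le C\varepsilon|A|<c_2|A|$ for small $\varepsilon$. The search would have preferred this merge, which proves the claim.

\medskip\noindent\emph{Step 3: the reported discretization.}
The search therefore visits a discretization with exactly $J$ thresholds, the $j$th within $N^{1/2}$ of $\tau_j$. With probability tending to one, Lemma \ref{penalty} applies with $r=J+1$, so at most $\log^Cm$ blocks are reported. For $k\le\log^Cm$, (\ref{pen}) gives $\lambda_k>\frac54\log m$. Each removal of a spare threshold in this range thus lowers the score, and so does each step before $T_t$. Once only the $J$ essential thresholds remain, any further step costs at least $cm$, while the penalty left to save is $O(\log m)$. So this discretization is the one reported.

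For large fixed $M$, this conclusion holds with limiting probability as close to one as we wish, and $N$ does not depend on $m$. Both assertions follow.
\end{proof}

\subsection{More General Conditional Distributions}\label{s:oracle}

When there is no correct discretization, we cut the data into pieces on which the labels are statistically close to pure noise.

\begin{proof}[Proof of Theorem \ref{oracle}]
Choose $k$ and $\vartheta$ attaining the minimum. On each constant piece, replace the value of $\vartheta$ by the nearest of the $\theta(x_i)$ in that piece. This multiplies the squared error by at most $4$. Then go along each piece, making a new cut whenever the squared error since the last cut reaches $1$. We obtain $r\le k+4\mathcal E_k$ pieces $S$, each with a parameter $\vartheta_S$ and squared error at most $2$.

Compare the true law of the labels in $S$ with that of independent $P_{\vartheta_S}$ labels. Under the latter, the likelihood ratio has second moment at most
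$$
\prod_{i\in S}\big(1+C\|\theta(x_i)-\vartheta_S\|^2\big)\le C .
$$
By the Cauchy--Schwarz inequality, $S$ fails to be good, with $M=m$, with probability at most $Cm^{-4}$. By (\ref{pos}) and Hoeffding's inequality, the data word fails to be tame with probability at most $m^{-3}$. So with probability at least $1-m^{-2}$, the word is tame and all pieces are good. We assume this. We also assume that $k^*\le m$, since otherwise both bounds are trivial. Lemma \ref{penalty} bounds the number of reported blocks by $k^*$.

Consider the steps down to $k^*$ blocks, all of which cost less than $t_m$. The border merges at one end of a piece form nested blocks. Applying Proposition \ref{border} to the last of these blocks shows that there are at most $\log^Cm$ such merges. Any other crossing merge joins two blocks that each already extend across a boundary between pieces, and this happens fewer than $r$ times. The crossing merges in this part of the search thus cost at most $r\log^Cm$ in total.

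The reported score is no larger than the score at $k^*$ blocks. By (\ref{pen}), the steps between the two cost at most $Ck^*\log m$ in total. From (\ref{excess}) we conclude that
\begin{equation}\label{total}
\sum_BE(B)=\sum_B\sum_S\big[\ell_{\hth_B}(B\cap S)-L(B\cap S)\big]\le r\log^Cm,
\end{equation}
where $B$ runs over the reported blocks.

There are at most $k^*+r$ nonempty intervals $I=B\cap S$. If $|I|\ge R$, then (F1) and (\ref{typ}) give
$$
|I|\,\|\hth_B-\vartheta_S\|^2\le C\big[\ell_{\hth_B}(I)-L(I)\big]+C\log m .
$$
If $|I|<R$, the left side is at most $R$. By (\ref{total}), the sum of the left sides over all $I$ is at most $r\log^Cm$. Replacing $\vartheta_S$ by $\theta(x_i)$ at most doubles this bound and adds $8\mathcal E_k$. Since $r\le k+4\mathcal E_k$, the theorem follows.
\end{proof}

\section{Conclusions}

For one continuous node, with the correct DAG and under the positivity assumption (\ref{pos}), truly continuous data do not require giving up the top-down approach. It is enough to remove thresholds one at a time and recompute, using the unchanged score of Friedman and Goldszmidt. No threshold has to be moved or restored, and no schedule has to be imposed on the merges. Chance runs in the sample do the work of the schedules in \cite{acharya,fryz}. Proposition \ref{periodic} shows that the search can fail without them.

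The exponent $b$ that our proof gives is large and depends on $\kappa$, and we do not know whether a single logarithmic factor suffices. The proofs also use the fact that $P_\theta$ is a probability distribution for every $\theta$, which is what makes the exponents in Lemmas \ref{pairs} and \ref{walls} agree. They do not cover an incorrect DAG, or the cyclic procedure of \cite{fg} for several continuous nodes, in which the labels come from earlier discretizations of the same sample.

\begin{thebibliography}{99}\small

\bibitem{acharya} J. Acharya, I. Diakonikolas, C. Hegde, J. Li and L. Schmidt. Fast and near-optimal algorithms for approximating distributions by histograms. In \emph{Proc. PODS}, 2015.

\bibitem{boulle} M. Boull\'e. MODL: a Bayes optimal discretization method for continuous attributes. \emph{Machine Learning} 65, 2006.

\bibitem{boysen} L. Boysen, A. Kempe, V. Liebscher, A. Munk and O. Wittich. Consistencies and rates of convergence of jump-penalized least squares estimators. \emph{Annals of Statistics} 37, 2009.

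\bibitem{chen} Y.-C. Chen, T. A. Wheeler and M. J. Kochenderfer. Learning discrete Bayesian networks from continuous data. \emph{Journal of Artificial Intelligence Research} 59, 2017.

\bibitem{ctl} J. N. Corcoran, D. Tran and N. D. Levine. An efficient search strategy for aggregation and discretization of attributes of Bayesian networks using minimum description length. arXiv:1404.0752, 2014.

\bibitem{ct} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. \emph{Journal d'Analyse Math\'ematique} 23, 1970.

\bibitem{fg} N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. In \emph{Proc. ICML}, 1996.

\bibitem{fryz} P. Fryzlewicz. Tail-greedy bottom-up data decompositions and fast multiple change-point detection. \emph{Annals of Statistics} 46, 2018.

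\bibitem{keogh} E. Keogh, S. Chu, D. Hart and M. Pazzani. An online algorithm for segmenting time series. In \emph{Proc. ICDM}, 2001.

\bibitem{kerber} R. Kerber. ChiMerge: discretization of numeric attributes. In \emph{Proc. AAAI}, 1992.

\bibitem{robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics} 41, 1970.

\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1982.

\bibitem{truong} C. Truong, L. Oudre and N. Vayatis. Selective review of offline change point detection methods. \emph{Signal Processing} 167, 2020.

\bibitem{yaoau} Y.-C. Yao and S. T. Au. Least-squares estimation of a step function. \emph{Sankhy\=a A} 51, 1989.

\end{thebibliography}
\end{document}
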